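# WHICH PRIORS ARE REFERENCE PRIORS? A CLASSIFICATION FOR GENERALIZED MUTUAL INFORMATION

Claude

*Autonomous unpublished manuscript*

**Résumé.** Vue comme un indice de sensibilité, l'information mutuelle s'étend à toute mesure de dissimilarité. Nous déterminons tous les priors de référence obtenus lorsque cette mesure parcourt une classe définie par des axiomes. Ce sont exactement les priors $a$-parallèles avec $a>-1/2$. La preuve repose sur un développement au second ordre qui comporte un terme de bord.

**Mots-clés.** Prior de référence, prior parallèle, information mutuelle, indices de sensibilité

**Abstract.** Read as a global sensitivity index, the mutual information extends to any dissimilarity measure $D$, and each $D$ defines a notion of reference prior. We determine all the priors obtained in this way, in regular models of any dimension, when $D$ ranges over an axiomatic class of smooth monotone dissimilarities. They are exactly the $a$-parallel priors of Hartigan and Takeuchi–Amari with $a>-1/2$, the Jeffreys prior being the case $a=0$. In the Bernoulli model they are the Beta$(c,c)$ priors with $c<3/4$: Haldane's prior is a reference prior, and the uniform prior is not. The proof rests on a second-order expansion of the criterion, which contains a boundary term. This term also settles the critical case of the chi-squared divergence.

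**Keywords.** Reference prior, parallel prior, mutual information, sensitivity indices

## 1 Introduction

A reference prior maximizes, for large samples, the mutual information between the parameter and the data (Bernardo, 1979; Berger et al., 2009). In a regular model without nuisance parameters it is the Jeffreys prior (Clarke and Barron, 1994). Van Biesbroeck et al. (2023) observed that the mutual information is a sensitivity index in the sense of Da Veiga (2015), so that any dissimilarity $D$ may replace the Kullback–Leibler divergence. This raises the question of which priors can be reached by changing $D$.

The known answers concern $f$-divergences. If $f(x)$ behaves like a multiple of $x^\beta$ near $0$ with $0<|\beta|<1$, one finds the Jeffreys prior again (Ghosh et al., 2011; Liu et al., 2014; Van Biesbroeck et al., 2023; Van Biesbroeck, 2023). For the chi-squared divergence, $\beta=-1$, the leading term does not depend on the prior. This case was first studied by Clarke and Sun (1997). Ghosh et al. (2011) derived a new prior for it from an expansion at interior points of the parameter set, and Tanaka (2023) identified that prior as a parallel prior. Parallel priors have otherwise been motivated by invariance, bias and geometry (Hartigan, 1964, 1998; Takeuchi and Amari, 2005; Kuntz et al., 2025).

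We answer the question for a class of dissimilarities defined by monotonicity, consistency under renormalization, and smoothness. The reference priors are exactly the $a$-parallel priors with $a>-1/2$. They include Haldane's prior, the Dirichlet prior recommended by Berger et al. (2015) for multinomial models, and the prior $1/\sigma$ of the normal model. Each maximizes one information criterion, with no constraint and no ordering of the parameters. The sensitivity index form is essential here. We show that the chi-squared criterion has no maximizer, because of a boundary term as large as the interior one, and that smooth $f$-divergences in dimension $d\ge2$ can only select the Jeffreys prior.

Section 2 sets the framework, and Section 3 recalls parallel priors. Section 4 introduces the class of dissimilarities. The results are stated in Section 5 and proved in Section 6, using lemmas established in Section 7. Section 8 discusses their scope.

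## 2 Bayesian framework and notations

Let $\Theta\subset\mathbb R^d$ be open and connected. Given the parameter $T=\theta$, the observations $\mathbf Y=(Y_1,\dots,Y_k)$ are i.i.d. with density $\ell(\cdot|\theta)>0$. We write $\ell_k(\cdot|\theta)$ for their joint density and $\mathbb P_\theta,\mathbb E_\theta$ for the corresponding probability and expectation. Under a prior $\pi$, their marginal law $\mathbb P_{\mathbf Y}$ has density $p_{\mathbf Y}$. The $D$-mutual information of Van Biesbroeck et al. (2023) is

$$I_D(\pi|k)=\int D(\mathbb P_{\mathbf Y}\,\|\,\mathbb P_{\mathbf Y|\theta})\,\pi(\theta)\,d\theta. \tag{1}$$

Put $l=\log\ell$, and let $l_i,l_{ij},\dots$ be its derivatives in $\theta$. Repeated indices are summed.

**Assumption 1.** The model is identifiable, $l$ is $C^\infty$ in $\theta$, and the Fisher information $g_{ij}=\mathbb E_\theta[l_il_j]$ is positive definite. For every compact $K'\subset\Theta$ and every $j\ge1$ there is $\xi>0$ such that
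$$\sup_{\theta\in K'}\mathbb E_\theta\exp\Big(\xi\sup_{\theta'\in K'}\|\nabla^jl(Y_1|\theta')\|\Big)<\infty .$$

This assumption is in force throughout. It holds, for instance, for every minimal regular exponential family.

Let $(g^{ij})$ be the inverse of $g$, and $(\vartheta,\vartheta')_g=g^{ij}\vartheta_i\vartheta'_j$. Let $dV=|g|^{1/2}d\theta$ be the Jeffreys measure and $\Delta$ the Laplace–Beltrami operator of $g$. To a prior density $\pi$ we attach
$$u=u_\pi=\log\big(\pi/|g|^{1/2}\big).$$

A *domain* is a compact set $K\subset\Theta$ which is the closure of a connected open set with smooth boundary. On $\partial K$, the outward unit normal $n$ and the surface measure $dS$ are those of the metric $g$. We denote by $\mathcal P(K)$ the set of smooth positive probability densities on $K$.

**Definition 1** (Reference prior). A smooth positive density $\pi^*$ on $\Theta$, possibly improper, is a *$D$-reference prior* if, for every domain $K$ and every $\pi\in\mathcal P(K)$,
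$$I_D(\pi^*_K|k)\ge I_D(\pi|k)\quad\text{for all large }k.$$
Here $\pi_K^*$ is the normalized restriction of $\pi^*$ to $K$. Proportional densities are identified.

This is the maximal missing information property of Berger et al. (2009), for smooth priors and domains, in a form that does not depend on the scale of $D$.

## 3 Parallel priors, a brief review

Let $\Lambda_{ijm}=\mathbb E_\theta[l_il_jl_m]$, and let $\Lambda$ have components $\Lambda_i=g^{jm}\Lambda_{ijm}$. For $a\in\mathbb R$, a prior is *$a$-parallel* if

$$\nabla u_\pi=-\tfrac a2\,\Lambda . \tag{2}$$

This means that it is a parallel volume form for Amari's $a$-connection (Takeuchi and Amari, 2005). The condition is invariant under reparametrization. It determines at most one prior, denoted $\pi_a$. For $a=0$ this is the Jeffreys prior. For $a\ne0$ it exists if and only if $\Lambda$ is a gradient, which always holds when $d=1$. The case $a=1$ is the maximum likelihood prior of Hartigan (1998).

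In an exponential family with natural parameter $\theta$, we have $\Lambda=\nabla\log|g|$, hence $\pi_a\propto|g|^{(1-a)/2}$. This prior is uniform in the natural parameter for $a=1$, and uniform in the mean parameter for $a=-1$.

## 4 Regular dissimilarity measures

Consider $L=\log(dP/dQ)$ as a random variable under $P$. Two requirements on $D(Q\|P)$ motivate our class.

The first is the data processing inequality. By sufficiency, it makes $D$ a function of the law of $L$. This function is nondecreasing, because mass moved from $Q$ to a new $P$-null point can be put back by a Markov kernel.

The second concerns dilution. Replacing $Q$ by $pQ+(1-p)Q_0$, with $Q_0\perp P$, adds $\log(1/p)$ to $L$. Asymptotically, this is what happens to $\mathbb P_{\mathbf Y}$ when the prior is extended to a larger compact set and renormalized. We ask that a common dilution preserve the ranking of any two pairs $(P,Q)$. If $h(t)$ is the value of $D$ when $L\equiv t$, then $M=h^{-1}\circ D$ commutes with translations.

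The next two definitions add smoothness to these properties. Given $\eta\in(0,1)$ and $\gamma>0$, put $\bar w(x)=e^{-\eta x}+e^{\gamma x}$. Let $\mathcal X$ be the set of real random variables with $\mathbb E\bar w(X)<\infty$. A family in $\mathcal X$ is *bounded* if $\sup\mathbb E\bar w(X)^p<\infty$ for some $p>1$.

**Definition 2** (Regular mean). For some choice of $\eta,\gamma$, let $M:\mathcal X\to\mathbb R$ depend only on the law of its argument. It is a *regular mean* if:

- **(M1)** $M(0)=0$, and $M(X+c)=M(X)+c$ for $c\in\mathbb R$.
- **(M2)** To each law corresponds a $C^2$ function $w_X\ge0$ such that $\frac{d}{ds}M(X_s)=\mathbb E[w_{X_s}(X_s)\dot X_s]$ whenever $s\mapsto X_s-X_0$ is a $C^1$ path in $L^\infty$.
- **(M3)** On each bounded family, $|w_X|+|w_X'|+|w_X''|\le C\bar w$, and $M(X)$ and each $w_X(x)$ are continuous for convergence in law.

It follows that $\mathbb Ew_X(X)=1$. Moreover $M$ is bounded on bounded families, since each set of laws $\{\mathbb E\bar w(X)^p\le C\}$ is compact.

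Call $h\in C^3(\mathbb R)$ a *scale* if $h'>0$ and if, near $+\infty$, the ratio $h''/h'$ is bounded and $h$ is given by finitely many algebraic operations, exponentials and logarithms. Functions of this last kind are closed under differentiation and are eventually monotone (Hardy, 1910).

**Definition 3** (Regular dissimilarity). $D$ is *regular* if $D(Q\|P)=h(M(L))$ whenever $L\in\mathcal X$, for a regular mean $M$ and a scale $h$.

The Rényi divergence of order $\alpha>0$ corresponds to the regular mean

$$R_\alpha(X)=\frac{\log\mathbb Ee^{(\alpha-1)X}}{\alpha-1},\qquad w_X(x)=\frac{e^{(\alpha-1)x}}{\mathbb Ee^{(\alpha-1)X}}, \tag{3}$$

with $R_1(X)=\mathbb EX$. Thus the Kullback–Leibler, squared Hellinger and chi-squared divergences are regular, as are the Sharma–Mittal divergences $(e^{\zeta R_\alpha}-1)/\zeta$. Any nondecreasing $C^1$ function of finitely many $R_\alpha$ that commutes with translations and vanishes at $0$ is also a regular mean. For comparison, every additive divergence that obeys data processing and is finite on bounded likelihood ratios is a mixture of Rényi divergences (Mu et al., 2021).

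## 5 Main results

**Theorem 1** (Classification).

1. *If $D$ is regular, every $D$-reference prior is $a$-parallel for some $a>-1/2$.*
2. *For every $d\ge1$ and $a>-1/2$ there is a regular dissimilarity $D_{a,d}$, which satisfies the data processing inequality and vanishes only when $P=Q$, such that in every $d$-dimensional model a prior is a $D_{a,d}$-reference prior if and only if it is $a$-parallel.*

In three standard models the theorem gives the following complete lists.

| Model | Reference priors | Included | Excluded |
|---|---|---|---|
| Multinomial, $m\ge2$ cells | Dirichlet$(c,\dots,c)$, $c<3/4$ | $c=0,\ 1/m,\ 1/2$ | uniform |
| Poisson with mean $\mu$ | $\mu^{c-1}d\mu$, $c<3/4$ | $d\mu/\mu$ | $d\mu$ |
| $\mathcal N(\mu,\sigma^2)$ | $\sigma^{-p}d\mu\,d\sigma$, $p>1/2$ | $p=1,\ 2$ | $d\mu\,d\sigma$ |

Here $c=(1-a)/2$ and $p=2+3a$. The Dirichlet prior is improper for $c\le0$.

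To find the reference prior of a given $D=h\circ M$, we use three numbers $\lambda,a_D,\kappa$. They depend on $D$ and $d$ but not on the model. The first comes from the scale:

$$\omega=1-\frac{h''}{h'},\qquad\lambda=\lim_{t\to\infty}e^{2t/d}\omega(t)\in[-\infty,+\infty]. \tag{4}$$

If $\lambda\neq0$, then $ce^{-2t/d}\le|\omega(t)|\le C$ for large $t$, so the limit $q=\lim_{t\to\infty}(h'\omega)'/(h'\omega)$ is finite.

The other two come from the mean. Let $N\sim\mathcal N(0,\mathrm{Id}_d)$, and let $\varphi,\Phi$ be the standard normal density and distribution function. For $x\in[0,\infty]$ put
$$X_x=-\tfrac12|N|^2-\log\Phi(x+N_1).$$
These variables form a bounded family. Define

$$\tau=\mathbb E[w_{X_\infty}(X_\infty)N_1^2]>0,\qquad a_D=\frac{1-\tau}{2\tau}>-\frac12, \tag{5}$$

$$b(x)=\mathbb E\Big[w_{X_x}(X_x)\Big(N_1+\frac\varphi\Phi(x+N_1)\Big)\Big],\quad B_M=\int_0^\infty e^{M(X_x)-M(X_\infty)}b(x)\,dx,\quad\kappa=B_M-\frac{1+\tau}2. \tag{6}$$

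The convergence of this integral is proved below. On $\mathcal P(K)$ we set

$$\mathcal E(\pi)=\frac\tau2\int_K\Big|\nabla u+\frac{a_D}2\Lambda\Big|_g^2dV-\kappa\int_{\partial K}\partial_nu\,dS,\qquad\mathcal H(\pi)=\int_KF_q(e^u)\,dV, \tag{7}$$

where $F_q''(x)=x^{-q-1}$ and $F_q(1)=F_q'(1)=0$. When $\lambda=0$ we take $\mathcal H=0$.

**Theorem 2** (Expansion). *Let $D$ be regular, $K$ a domain, and $\pi^0,\pi^1\in\mathcal P(K)$. Put $t_k=\frac d2\log\frac k{2\pi}+M(X_\infty)$. If $\lambda=\pm\infty$, then*

$$\lim_{k\to\infty}\frac{I_D(\pi^0|k)-I_D(\pi^1|k)}{h'(t_k)\,\omega(t_k)}=\mathcal H(\pi^1)-\mathcal H(\pi^0). \tag{8}$$

*If $\lambda$ is finite, put $\tilde\lambda=\lim k\omega(t_k)$, a positive multiple of $\lambda$. Then*

$$\lim_{k\to\infty}\frac{I_D(\pi^0|k)-I_D(\pi^1|k)}{h'(t_k)/k}=(\mathcal E+\tilde\lambda\mathcal H)(\pi^1)-(\mathcal E+\tilde\lambda\mathcal H)(\pi^0). \tag{9}$$

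**Corollary 1.** *Let $D$ be regular.*

1. *If $\lambda=+\infty$, the Jeffreys prior is the unique $D$-reference prior. If $\lambda=-\infty$, there is none.*
2. *If $\lambda$ is finite and a $D$-reference prior exists, then $\kappa=0$ and this prior is $a_D$-parallel. If moreover $\lambda\ne0$, it is the Jeffreys prior.*
3. *If $\lambda=\kappa=0$, an $a_D$-parallel prior is a $D$-reference prior.*

For power divergences, (8) is the known first-order result. The new priors come from (9), whose simplest instance is the following.

**Corollary 2.** *For $D=e^{R_\alpha}-1$ we have $\lambda=0$ and $a_D=a:=(\alpha-1)/2$. If $\pi_a$ exists, then for $\pi\in\mathcal P(K)$ and $\psi=\log(\pi/\pi_a)$,*

$$\lim_{k\to\infty}ke^{-t_k}\big(I_D((\pi_a)_K|k)-I_D(\pi|k)\big)=\frac1{2\alpha}\int_K|\nabla\psi|_g^2\,dV-\kappa\int_{\partial K}\partial_n\psi\,dS. \tag{10}$$

*For the chi-squared divergence, $\alpha=2$, we have $\kappa>0$. Hence it has no reference prior in any model.*

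Thus, for the explicit dissimilarity $e^{R_{2a+1}}-1$, the prior $\pi_a$ beats every competitor with the same boundary flux $\int_{\partial K}\partial_nu\,dS$. For example, Haldane's prior corresponds to the Rényi order $3$, and the normal prior $1/\sigma$ to the order $1/3$. The order $2$ gives the prior of Ghosh et al. (2011), and (10) shows in what sense it is optimal. The measure $D_{a,d}$ is a modification of $e^{R_{2a+1}}-1$ that cancels the boundary term.

Most $f$-divergences $d_f(Q\|P)=\mathbb Ef(e^{-L})$ are not of the form $h\circ M$, but the same method applies to them.

**Theorem 3** ($f$-divergences). *Let $d\ge2$. Suppose that $h(t)=f(e^{-t})$ is a scale with $\lim_{t\to\infty}h''/h'>-1$, and that $h^{(j)}(t)=O(e^{\eta_0|t|})$ as $t\to-\infty$, for $0\le j\le3$ and some $\eta_0<1$. Then a $d_f$-reference prior exists if and only if $\lambda=+\infty$, and it is the Jeffreys prior.*

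## 6 Proofs of the theorems

For $\pi\in\mathcal P(K)$, let $\langle\cdot\rangle$ denote the posterior expectation over $T$. For $\theta\in K$, consider under $\mathbb P_\theta$ the variables
$$L=\log\frac{\ell_k(\mathbf Y|\theta)}{p_{\mathbf Y}(\mathbf Y)},\qquad X=L-\frac d2\log\frac k{2\pi}+u(\theta).$$
For a weight function $w$ and a smooth function $\psi$, define the weighted posterior bias
$$\beta_k(\theta)=\mathbb E_\theta\big[w(X)\,\langle\psi(T)-\psi(\theta)\rangle\big].$$
We write $\varepsilon=k^{-1/2}$.

### 6.1 Proof of Theorem 2

Let $\pi=(1-s)\pi^0+s\pi^1$ and $\psi=(\pi^1-\pi^0)/\pi$, for $s\in[0,1]$. Then $\dot u=\psi$, $\int\psi\pi\,d\theta=0$ and $\dot L=-\langle\psi(T)\rangle$. By (M1) and (M2), the derivative of $M(L)$ is $-\psi(\theta)-\beta_k(\theta)$, with the weight $w=w_X$. Therefore

$$\frac d{ds}I_D(\pi|k)=\underbrace{\int_K\psi\,(h-h')(M(L))\,\pi\,d\theta}_{I_1}-\underbrace{\int_Kh'(M(L))\,\beta_k\,\pi\,d\theta}_{I_2}. \tag{11}$$

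We have $M(L)-t_k=-u(\theta)+M(X)-M(X_\infty)$. This is uniformly bounded by Lemma 1. By Lemma 2 and (M3):

- at a fixed interior point, $M(L)-t_k\to-u(\theta)$ and $w_X\to w_{X_\infty}$;
- at $\theta_0-\varepsilon x\,n(\theta_0)$ with $\theta_0\in\partial K$, $M(L)-t_k\to-u(\theta_0)+M(X_x)-M(X_\infty)$ and $w_X\to w_{X_x}$.

*The first term.* Since $(h-h')'=h'\omega$ and $\int\psi\pi\,d\theta=0$,
$$I_1=\int_K\psi\pi\int_0^{M(L)-t_k}(h'\omega)(t_k+y)\,dy\,d\theta .$$
The ratio $h'(t_k+y)/h'(t_k)$ is bounded for bounded $y$. Hence $I_1=o(h'(t_k)/k)$ if $\lambda=0$. If $\lambda\neq0$, then $(h'\omega)(t_k+y)/(h'\omega)(t_k)\to e^{qy}$ locally uniformly, and
$$\frac{I_1}{(h'\omega)(t_k)}\longrightarrow\int_K\psi\pi\int_0^{-u}e^{qy}\,dy\,d\theta=-\frac d{ds}\mathcal H(\pi).$$

*The second term.* Integrating Lemma 3(a) gives $I_2=O(h'(t_k)/k)$. If $\lambda=\pm\infty$, this is negligible compared with $(h'\omega)(t_k)$.

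Suppose now that $\lambda$ is finite. Then $\omega\to0$, so $h'(t_k+y)/h'(t_k)\to e^y$ locally uniformly. Recall that $\pi\,d\theta=e^udV$. Near the boundary write $\theta=\theta_0-\varepsilon x\,n(\theta_0)$. Then $dV=\varepsilon(1+O(\varepsilon x))\,dx\,dS$, and $\operatorname{dist}(\theta,\partial K)$ is comparable to $\varepsilon x$.

Fix $x_0>0$. By Lemma 3(a,c) and dominated convergence, the contribution of the layer $\{x\le x_0\}$ to $kI_2/h'(t_k)$ tends to
$$-\int_{\partial K}\partial_n\psi\,dS\int_0^{x_0}e^{M(X_x)-M(X_\infty)}b(x)\,dx .$$
The same two statements, applied to a function with nonzero normal derivative, give $|b(x)|\le Ce^{-cx^2}$. So $B_M$ is finite.

Outside this layer, Lemma 3(a) splits $k\beta_k$ into a uniformly bounded part and a part at most $C\sqrt k\,e^{-ck\operatorname{dist}(\theta,\partial K)^2}$. The second part contributes $O(e^{-cx_0^2})+o(1)$. The first converges pointwise to the limit in Lemma 3(b). Letting $k\to\infty$ and then $x_0\to\infty$,
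$$\frac{kI_2}{h'(t_k)}\longrightarrow\int_K\Big[\frac{1+\tau}2\Delta\psi+\tau\Big(\nabla u+\frac{a_D}2\Lambda,\nabla\psi\Big)_g\Big]dV-B_M\int_{\partial K}\partial_n\psi\,dS .$$
By the divergence theorem, this limit equals $\frac d{ds}\mathcal E(\pi)$.

All the bounds are uniform in $s$. Integrating (11) over $[0,1]$ gives (8) and (9). ∎

### 6.2 Proof of Corollary 1 and of Theorem 1(1)

The functional $\mathcal H$ is strictly convex. By Jensen's inequality its unique minimizer is the normalized Jeffreys prior. It has no maximizer, because every element of $\mathcal P(K)$ is the midpoint of two others. With (8), this proves the first assertion of the corollary.

Let $\lambda$ be finite and $\pi^*$ a reference prior. By (9), $\pi^*_K$ minimizes $\mathcal E+\tilde\lambda\mathcal H$ for every domain $K$. Put $\vartheta=\nabla u_{\pi^*}+\frac{a_D}2\Lambda$, which does not depend on $K$. With $u=u_{\pi_K^*}$, let $\tilde F$ be $F_q'(e^u)$ minus its mean under $\pi_K^*$, and take $\tilde F=0$ if $\lambda=0$. For any smooth $\psi$, differentiate along the normalization of $e^{s\psi}\pi_K^*$ at $s=0$ and integrate by parts:

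$$\int_K\big(\tilde\lambda\tilde Fe^u-\tau\operatorname{div}_g\vartheta\big)\psi\,dV+\tau\int_{\partial K}\vartheta_in^i\,\psi\,dS-\kappa\int_{\partial K}\partial_n\psi\,dS=0. \tag{12}$$

Functions $\psi$ supported in the interior show that the first integrand vanishes. On $\partial K$, the values of $\psi$ and $\partial_n\psi$ can be prescribed independently. Hence $\kappa=0$ and $\vartheta_in^i=0$ on $\partial K$.

Every point of $\Theta$ lies on the boundary of a small ball having any prescribed normal there. So $\vartheta\equiv0$, that is, $\pi^*$ is $a_D$-parallel. It follows that $\tilde\lambda\tilde F=0$, so $u$ is constant if $\lambda\ne0$.

Finally, if $\lambda=\kappa=0$, then $\mathcal E\ge0$, with equality only when $\nabla u=-\frac{a_D}2\Lambda$ on $K$. Since $K$ is connected, (9) gives the third assertion. Theorem 1(1) follows, because the Jeffreys prior is $0$-parallel and $a_D>-1/2$. ∎

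### 6.3 Proof of Corollary 2 and of Theorem 1(2)

*The constants of a Rényi mean.* Take $M=R_\alpha$. Tilting by $w_{X_\infty}(X_\infty)$ turns $N$ into $\mathcal N(0,\mathrm{Id}/\alpha)$. Hence $\tau=1/\alpha$ and $a_D=(\alpha-1)/2$. For $h(t)=e^t-1$ we have $\omega=0$, and (10) follows from (9).

Next, put
$$\nu_\alpha(x)=R_\alpha(X_x)-R_\alpha(X_\infty)=\frac1{\alpha-1}\log\mathbb E\big[\Phi(x+N_1/\sqrt\alpha)^{1-\alpha}\big],$$
with $\nu_1(x)=-\mathbb E\log\Phi(x+N_1)$. Let $\tilde{\mathbb E}$ be the expectation tilted by $w_{X_x}(X_x)$. Under it, $N_1$ has density proportional to $e^{-\alpha y^2/2}\Phi(x+y)^{1-\alpha}$. Integrating the derivative of this density gives $\tilde{\mathbb E}[\alpha N_1+(\alpha-1)\frac\varphi\Phi(x+N_1)]=0$. The function $b$ of (6) is therefore
$$b_\alpha(x)=\frac1\alpha\tilde{\mathbb E}\Big[\frac\varphi\Phi(x+N_1)\Big]=-\frac{\nu_\alpha'(x)}\alpha,$$
and

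$$B_{R_\alpha}=\frac{e^{\nu_\alpha(0)}-1}\alpha. \tag{13}$$

For $\alpha=2$, put $W=N_1/\sqrt2$. The Gaussian orthant formula gives
$$\mathbb E[\Phi(W)\Phi(-W)]=\frac14-\frac{\arcsin(1/3)}{2\pi}<\frac14-\frac1{6\pi}<\frac15 .$$
By symmetry and Jensen's inequality,
$$e^{\nu_2(0)}=\mathbb E\frac1{\Phi(W)}=\mathbb E\frac1{2\Phi(W)\Phi(-W)}>\frac52 .$$
So $B_{R_2}>3/4=(1+\tau)/2$, that is, $\kappa>0$. With Corollary 1, this proves Corollary 2.

*The range of $B_{R_\alpha}$.* The number $e^{\nu_\alpha(0)}$ is the power mean of order $\alpha-1>-1$ of $1/\Phi(N_1/\sqrt\alpha)$. It is at least the harmonic mean, which equals $2$. Hence $B_{R_\alpha}\to\infty$ as $\alpha\to0$.

For $\alpha>1$, the bound $1/\Phi(y)\le C(1+|y|)e^{y^2/2}$ gives
$$e^{(\alpha-1)\nu_\alpha(0)}\le C^{\alpha-1}\sqrt\alpha\;\mathbb E(1+|N_1|)^{\alpha-1}.$$
Thus $e^{\nu_\alpha(0)}=O(\sqrt\alpha)$ and $B_{R_\alpha}\to0$ as $\alpha\to\infty$.

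*Distinct orders give distinct functions $\nu_\alpha$.* For $\alpha\ne1$ and all real $x$,
$$e^{(\alpha-1)\nu_\alpha(x)}=\sqrt{\frac\alpha{2\pi}}\,e^{-\alpha x^2/2}\int e^{\alpha xy}\,e^{-\alpha y^2/2}\Phi(y)^{1-\alpha}\,dy .$$
The factor $e^{-\alpha y^2/2}\Phi(y)^{1-\alpha}$ has Gaussian decay, and equals $e^{-y^2/2+O(\log|y|)}$ as $y\to-\infty$. So $\nu_\alpha$ is real analytic on $\mathbb R$, and $\nu_\alpha(x)\sim\alpha x^2/2$ as $x\to-\infty$. Both facts also hold for $\nu_1$, a Gaussian convolution of $-\log\Phi$. Consequently $\nu_\alpha\ne\nu_{\alpha'}$ almost everywhere when $\alpha\ne\alpha'$.

*Construction of $D_{a,d}$.* Let $\alpha=2a+1>0$ and $B^*=(1+1/\alpha)/2$. If $B_{R_\alpha}=B^*$, take $M=R_\alpha$. Otherwise choose $\alpha'$ such that $B^*$ lies strictly between $B_{R_\alpha}$ and $B_{R_{\alpha'}}$. Put $\delta_x=R_{\alpha'}(X_x)-R_\alpha(X_x)$ and, for $c\ge0$,
$$\phi_c(y)=\int_0^y\frac{c(r-\delta_\infty)^2}{1+c(r-\delta_\infty)^2}\,dr,\qquad M_c=R_\alpha+\phi_c(R_{\alpha'}-R_\alpha).$$
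As $0\le\phi_c'\le1$, the regular mean $M_c$ is a nondecreasing function of $(R_\alpha,R_{\alpha'})$ and lies between them. Its weight is the mixture of the two weights (3), with coefficients $1-\phi_c'$ and $\phi_c'$. Since $\phi_c'(\delta_\infty)=0$, it has $\tau=1/\alpha$ for every $c$. Moreover,
$$B_{M_c}=\int_0^\infty e^{M_c(X_x)-M_c(X_\infty)}\big[(1-\phi_c'(\delta_x))\,b_\alpha(x)+\phi_c'(\delta_x)\,b_{\alpha'}(x)\big]dx .$$
By dominated convergence this is continuous in $c$, and it equals $B_{R_\alpha}$ at $c=0$. As $c\to\infty$, we have $M_c\to R_{\alpha'}$. We also have $\phi_c'(\delta_x)\to1$ for almost every $x$, because $\delta_x-\delta_\infty=\nu_{\alpha'}(x)-\nu_\alpha(x)$. So $B_{M_c}\to B_{R_{\alpha'}}$, and $B_{M_c}=B^*$ for some $c$. Take $M=M_c$.

In both cases put $D_{a,d}=e^M-1$, extended by monotonicity when a Rényi divergence is infinite. It inherits the data processing inequality from the Rényi divergences, and vanishes only when $P=Q$. It has $\lambda=\kappa=0$ and $a_D=a$, so Corollary 1 concludes. ∎

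### 6.4 Proof of Theorem 3

Put $t=\frac d2\log\frac k{2\pi}$, so that $L=t-u(\theta)+X$, and let $\zeta=\lim h''/h'$. Formula (11) holds with
$$I_1=\int_K\psi\pi\;\mathbb E_\theta\!\int_0^{X-u}(h'\omega)(t+y)\,dy\,d\theta,\qquad I_2=h'(t)\int_K\beta_k\,\pi\,d\theta,$$
where the weight in $\beta_k$ is now $w_k(x)=h'(t-u(\theta)+x)/h'(t)$.

Suppose that a continuous function $\phi$ is $O(e^{\eta_0|t|})$ at $-\infty$, and that $\phi'/\phi$ has a finite limit larger than $-1$ at $+\infty$. Then $|\phi(t+y)|\le C|\phi(t)|\bar w(y)$ for large $t$ and all $y$, provided $\eta$ is close to $1$ and $\gamma$ is large. Indeed, when $t+y$ is large, we integrate $\phi'/\phi$. Otherwise we use $|\phi(t+y)|\le Ce^{-\eta(t+y)}$ and $|\phi(t)|\ge ce^{-\eta t}$.

This applies to $h'$, and $|h''|+|h'''|\le Ch'$ near $+\infty$. Hence $w_k$ satisfies the hypothesis of Lemma 3, and $I_2=O(h'(t)/k)$. If $\lambda$ is finite, then $\zeta=1$ and $w_k(x)\to e^{x-u}$. So $kI_2/h'(t)$ has the same limit as for the chi-squared divergence.

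If $\lambda\ne0$, the domination also applies to $h'\omega$, because $q=\zeta$ when $\zeta\ne1$, and $q\ge1-2/d\ge0$ when $\zeta=1$. This gives $I_1/(h'\omega)(t)\to-\mathbb E[e^{qX_\infty}]\frac d{ds}\mathcal H(\pi)$. If $\lambda=0$, then $h'\omega=o(h'e^{-2t/d})$ at $+\infty$, and the same argument with this majorant gives $I_1=o(h'(t)/k)$.

Thus (8) and (9) hold up to positive factors in front of $\mathcal H$ and $\mathcal E$, where $\mathcal E$ is the functional of $R_2$. Its constant $\kappa$ is nonzero, and the argument of Section 6.2 concludes. ∎

## 7 Technical lemmas

Fix a domain $K$ and a compact neighbourhood $K'\subset\Theta$ of $K$. Put $G(y)=1+\sum_{j=1}^4\sup_{K'}\|\nabla^jl(y|\cdot)\|$. All bounds below hold for large $k$. They are uniform in $\theta\in K$, and in $\log\pi$ and $\psi$ ranging over bounded subsets of $C^3(K)$.

Let $U=\sqrt k(T-\theta)$, $K_k=\sqrt k(K-\theta)$ and $S_k=\varepsilon\nabla\log\ell_k(\mathbf Y|\theta)$. With $Z(z)=\ell_k(\mathbf Y|\theta+\varepsilon z)/\ell_k(\mathbf Y|\theta)$,

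$$e^{-X}=\frac{|g(\theta)|^{1/2}}{(2\pi)^{d/2}}\int_{K_k}Z(z)\,\frac{\pi(\theta+\varepsilon z)}{\pi(\theta)}\,dz. \tag{14}$$

We write $X^-$ and $\langle\cdot\rangle_-$ for the quantities obtained by omitting $Y_k$ from the likelihood while keeping the scaling $\sqrt k$. Lemmas 1 and 2 hold for them with the same proofs. The first follows the method of Ibragimov and Has'minskii (1981).

**Lemma 1.** *For every real $p<1$, $\mathbb E_\theta e^{-pX}\le C_p$. In particular, the variables $X$ form a bounded family. For $r\ge0$, $\mathbb E_\theta\langle\mathbf 1_{|U|\ge r}\rangle\le Ce^{-cr^2}$.*

*Proof.* For $p\in(0,1)$ and $\theta'\in K'$,
$$\mathbb E_\theta\big(\ell(Y_1|\theta')/\ell(Y_1|\theta)\big)^p\le1-c|\theta'-\theta|^2 .$$
This follows from Taylor's formula near the diagonal, and from identifiability and compactness away from it. Hence $\mathbb E_\theta Z(z)^p\le e^{-c|z|^2}$.

On each cube $\mathcal Q$ of the unit grid that meets $K_k$, Morrey's inequality applied to $Z^{p/(d+1)}$ gives
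$$\sup_{\mathcal Q}Z^p\le C\int_{\mathcal Q}Z^p\,\Xi\,dz,\qquad\Xi=1+|\nabla\log Z|^{d+1}.$$
Now $\nabla\log Z(z)$ is the normalized score at $\theta+\varepsilon z$, so its moments under $\mathbb P_{\theta+\varepsilon z}$ are bounded. By Hölder's inequality,
$$\mathbb E_\theta[Z^p\Xi]\le\big(\mathbb E_{\theta+\varepsilon z}\Xi^{2/p}\big)^{p/2}\big(\mathbb E_\theta Z^{p/(2-p)}\big)^{1-p/2}\le Ce^{-c|z|^2}.$$
Summing over cubes and using the subadditivity of $x\mapsto x^p$,

$$\mathbb E_\theta\Big(\int_{K_k\cap\{|z|\ge r\}}(1+|z|^2)Z(z)\,dz\Big)^p\le Ce^{-cr^2}. \tag{15}$$

Taking $r=0$ proves the first claim for $0<p<1$.

For $p<0$, restrict (14) to $K_k\cap\{|z|\le1\}$, whose volume is bounded below. Jensen's inequality gives $\mathbb E_\theta e^{-pX}\le C\sup_{|z|\le1}\mathbb E_\theta Z(z)^p$. The score is centered and $G$ has an exponential moment, so this supremum is at most $(1+C/k)^k$.

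Finally, $\langle\mathbf 1_{|U|\ge r}\rangle\le\langle\mathbf 1_{|U|\ge r}\rangle^{1/4}\le Ce^{X/4}\big(\int_{K_k\cap\{|z|\ge r\}}Z\big)^{1/4}$. We conclude by the Cauchy–Schwarz inequality and (15). ∎

**Lemma 2.** *Let either $\theta=\theta_0$ be a fixed interior point and $x=\infty$, or $\theta=\theta_0-\varepsilon x\,n(\theta_0)$ with $\theta_0\in\partial K$ and $x\ge0$ fixed. Choose linear coordinates with $g(\theta_0)=\mathrm{Id}$ and, in the second case, $n(\theta_0)=-e_1$. Then, in law under $\mathbb P_\theta$,*
$$(S_k,\ X,\ \langle U\rangle)\longrightarrow\Big(N,\ X_x,\ N+\frac\varphi\Phi(x+N_1)\,e_1\Big).$$
*In the first case, $\langle UU^\top\rangle\to\mathrm{Id}+NN^\top$ jointly.*

*Proof.* Lindeberg's theorem gives $S_k\to N$. Taylor's formula gives $\log Z(z)=S_k\cdot z-|z|^2/2+o_{\mathbb P}(1)$, uniformly on bounded sets. The indicator of $K_k$ converges almost everywhere to that of $\{z_1>-x\}$, and (15) controls the tails. Up to $o_{\mathbb P}(1)$, the integrals of $1$, $z$ and $zz^\top$ against the integrand of (14) are therefore those against $e^{S_k\cdot z-|z|^2/2}\mathbf 1_{z_1>-x}$. These Gaussian integrals give the stated limits. ∎

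The last lemma is the core of the argument. It obtains a second-order bias from the first-order limits above, by adding two integration by parts identities. One is in the data, in the manner of Stein's method, and the other is in the parameter.

**Lemma 3.** *Let the weights $w=w_k$, which may depend on $\theta$, satisfy $|w|+|w'|+|w''|\le C\bar w$. Put $\rho=\sqrt k\operatorname{dist}(\theta,\partial K)$.*

*(a) We have $|\beta_k(\theta)|\le C(k^{-1}+k^{-1/2}e^{-c\rho^2})$.*

*(b) Let $\theta$ be a fixed interior point. Suppose that $w_k\to w_*$ pointwise, with $\mathbb Ew_*(X_\infty)=1$ and $\mathbb E[w_*(X_\infty)N_1^2]=\tau$. Then*
$$k\beta_k(\theta)\longrightarrow\frac{1+\tau}2\Delta\psi+\Big(\tau\nabla u+\frac{1-\tau}4\Lambda,\ \nabla\psi\Big)_g .$$

*(c) Let $\theta=\theta_0-\varepsilon x\,n(\theta_0)$ as in Lemma 2, and suppose that $w_k\to w_*$ pointwise. Then*
$$\sqrt k\,\beta_k(\theta)\longrightarrow-\partial_n\psi(\theta_0)\;\mathbb E\Big[w_*(X_x)\Big(N_1+\frac\varphi\Phi(x+N_1)\Big)\Big].$$

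*Proof.* Put $\Gamma_{ij,m}=\mathbb E_\theta[l_{ij}l_m]$ and $H_{ij}=\varepsilon\sum_{r=1}^k(l_{ij}(Y_r|\theta)+g_{ij})$. Let $\bar l_{ijm}$ and $\bar G$ be the sample means of $l_{ijm}$ and $G$.

By Lemma 1, $\bar w(X)$ and $\bar w(X^-)$ are bounded in some $L^p$ with $p>1$. The variables $S_k$, $H$, $\bar l$, $\bar G$ and the posterior moments of $U$ have bounded moments of every order. By Hölder's inequality, the products of these variables that appear below are uniformly integrable. Also, the bound on $w_k''$ turns pointwise convergence of $w_k$ into local $C^1$ convergence.

Taylor's formula, applied to a smooth extension of $\psi$, gives

$$k\beta_k=\sqrt k\,\partial_j\psi\,\mathbb E_\theta[w(X)\langle U^j\rangle]+\tfrac12\partial_{jm}\psi\,\mathbb E_\theta[w(X)\langle U^jU^m\rangle]+O(\varepsilon). \tag{16}$$

This proves (a) when $\rho\le1$. With Lemma 2 it proves (c), since the tangential components vanish by the symmetries $N_j\mapsto-N_j$, $j\ge2$.

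Assume from now on that $\rho\ge1$. Define
$$v(x)=\int_0^\infty e^{-y}w(x-y)\,dy .$$
Then $v+v'=w$. Since $\eta<1$, we have $|v^{(j)}|\le C\bar w$ for $j\le3$.

*Step 1: removing one observation.* In this step the derivatives of $l$ are evaluated at $(Y_k,\theta)$. Let $r=\ell(Y_k|T)/\ell(Y_k|\theta)$, so that
$$X=X^--\log\langle r\rangle_-,\qquad\langle U\rangle=\langle Ur\rangle_-/\langle r\rangle_- .$$
Consider the event
$$\mathcal A=\Big\{G(Y_k)\le\log^2k,\quad\big\langle(1+r)\mathbf 1_{|U|\ge\log^2k}\big\rangle_-\le e^{-\log^2k}\Big\}.$$
The ratio $r$ has mean $1$ in $Y_k$. By Lemma 1, Assumption 1 and Markov's inequality, $\mathbb P_\theta(\mathcal A^c)$ decays faster than any power of $k$.

Let $\tilde O$ hide powers of $\log k$. Since $|U|\le C\sqrt k$, Taylor's formula gives on $\mathcal A$
$$\langle r\rangle_-=1+\varepsilon l_j\langle U^j\rangle_-+\tfrac{\varepsilon^2}2(l_{jm}+l_jl_m)\langle U^jU^m\rangle_-+\tilde O(\varepsilon^3),$$
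and likewise $\langle Ur\rangle_-=\langle U\rangle_-+\varepsilon l_j\langle UU^j\rangle_-+\tilde O(\varepsilon^2)$. Using $v'+v''=w'$, we obtain on $\mathcal A$
$$\begin{aligned}
v(X)={}&v(X^-)-\varepsilon v'(X^-)\,l_j\langle U^j\rangle_--\tfrac{\varepsilon^2}2v'(X^-)(l_{jm}+l_jl_m)\langle U^jU^m\rangle_-\\
&+\tfrac{\varepsilon^2}2w'(X^-)\big(l_j\langle U^j\rangle_-\big)^2+\bar w(X^-)\,\tilde O(\varepsilon^3),\\[2pt]
v'(X)\langle U\rangle={}&v'(X^-)\langle U\rangle_-+\varepsilon l_j\big[v'(X^-)\langle UU^j\rangle_--w'(X^-)\langle U\rangle_-\langle U^j\rangle_-\big]+\bar w(X^-)\,\tilde O(\varepsilon^2).
\end{aligned}$$
By Hölder's inequality, $\mathcal A^c$ contributes less than any power of $k$ to the expectations of the explicit terms, even after multiplication by $l_i$.

The score $l_j$ is centered and independent of $Y_1,\dots,Y_{k-1}$. The second expansion thus gives
$$\mathbb E_\theta[v'(X)\langle U\rangle]=\mathbb E_\theta[v'(X^-)\langle U\rangle_-]+\tilde O(\varepsilon^2).$$
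By exchangeability, $\sqrt k\,\mathbb E_\theta[v(X)S_{k,i}]=k\,\mathbb E_\theta[v(X)l_i]$. Inserting the first expansion, we get, uniformly in $\theta$,

$$\begin{aligned}
\sqrt k\,\mathbb E_\theta[v(X)S_{k,i}]+\sqrt k\,g_{ij}\mathbb E_\theta[v'(X)\langle U^j\rangle]={}&-\tfrac12(\Gamma_{jm,i}+\Lambda_{ijm})\,\mathbb E_\theta[v'(X^-)\langle U^jU^m\rangle_-]\\
&+\tfrac12\Lambda_{ijm}\,\mathbb E_\theta[w'(X^-)\langle U^j\rangle_-\langle U^m\rangle_-]+o(1).
\end{aligned} \tag{17}$$

*Step 2: integration by parts in the parameter.* Let $\chi$ be a smooth cutoff equal to $1$ on $\{|z|\le1/2\}$ and supported in the open unit ball. The ball of radius $\rho$ lies in $K_k$, so the integral over $K_k$ of $\partial_{z_i}[\chi(z/\rho)Z(z)\pi(\theta+\varepsilon z)]$ vanishes. This reads
$$\Big\langle\chi(U/\rho)\;\partial_i\log\big(\ell_k(\mathbf Y|\cdot)\,\pi\big)(T)\Big\rangle=-\frac{\sqrt k}\rho\,\big\langle(\partial_i\chi)(U/\rho)\big\rangle .$$
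On this ball, Taylor's formula gives
$$\partial_i\log(\ell_k\pi)(T)=\sqrt kS_{k,i}-\sqrt k\,g_{ij}U^j+H_{ij}U^j+\tfrac12\bar l_{ijm}U^jU^m+\partial_i\log\pi(\theta)+O\big(\varepsilon\bar G(1+|U|^3)\big).$$
Multiply by $v(X)$ and take expectations. By Lemma 1 and Hölder's inequality, the term in $\partial_i\chi$ and the removal of the cutoff each cost $O(\sqrt k\,e^{-c\rho^2})$. Hence

$$\begin{aligned}
\sqrt k\,g_{ij}\mathbb E_\theta[v(X)\langle U^j\rangle]-\sqrt k\,\mathbb E_\theta[v(X)S_{k,i}]={}&\mathbb E_\theta\Big[v(X)\Big(\partial_i\log\pi+H_{ij}\langle U^j\rangle+\tfrac12\bar l_{ijm}\langle U^jU^m\rangle\Big)\Big]\\
&+O\big(\varepsilon+\sqrt k\,e^{-c\rho^2}\big).
\end{aligned} \tag{18}$$

The left-hand sides of (17) and (18) add up to $\sqrt k\,g_{ij}\mathbb E_\theta[w(X)\langle U^j\rangle]$. The expectations on the right are bounded. With (16), this proves (a).

*Step 3: the interior limit.* Take linear coordinates with $g(\theta)=\mathrm{Id}$, and put $A_i=\Gamma_{ij,j}$ and $A_i^*=\Gamma_{jj,i}$. Bartlett's third identity and the formula $\partial_ig_{jm}=\Gamma_{ij,m}+\Gamma_{im,j}+\Lambda_{ijm}$ give, at $\theta$,
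$$\mathbb E_\theta l_{ijj}=-(2A_i+A_i^*+\Lambda_i),\qquad\partial_i\log|g|^{1/2}=A_i+\tfrac12\Lambda_i,\qquad\Delta\psi=\partial_{jj}\psi-\big(A_i^*+\tfrac12\Lambda_i\big)\partial_i\psi .$$

Let $w,v$ now denote the limiting functions. Write $[\phi]_0=\mathbb E\phi(X_\infty)$ and $[\phi]_1=\mathbb E[\phi(X_\infty)N_1^2]$. Gaussian integration by parts gives $[\phi+\phi']_1=[\phi]_0$. Therefore
$$[v]_0=[w]_1=\tau,\qquad[w']_1=1-\tau,\qquad[w]_0+[w]_1=1+\tau .$$
The pair $(S_k,H)$ has a Gaussian limit, in which the conditional mean of $H_{ij}$ given $N$ is $\Gamma_{ij,m}N_m$. By Lemma 2, the sum of (17) and (18) yields
$$\begin{aligned}
\lim\sqrt k\,\mathbb E_\theta[w_k(X)\langle U^i\rangle]={}&[v]_0\,\partial_i\log\pi+[v]_1A_i-\tfrac12([v]_0+[v]_1)(2A_i+A_i^*+\Lambda_i)\\
&-\tfrac12([v']_0+[v']_1)(A_i^*+\Lambda_i)+\tfrac12[w']_1\Lambda_i\\
={}&\tau(\partial_i\log\pi-A_i-\Lambda_i)-\tfrac{1+\tau}2A_i^*\\
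={}&\tau\big(\partial_iu-\tfrac12\Lambda_i\big)-\tfrac{1+\tau}2A_i^* .
\end{aligned}$$
The second term of (16) tends to $\frac{1+\tau}2\partial_{jj}\psi$. Substituting the expression of $\Delta\psi$ proves (b). ∎

## 8 Conclusion and perspectives

Among regular dissimilarities, the freedom to choose $D$ amounts to one real parameter. The Jeffreys prior is selected whenever $\lambda=+\infty$, as for the Kullback–Leibler, Rényi and Hellinger divergences. At the critical growth $\lambda=0$, the criterion becomes a Dirichlet energy plus a boundary term. When that term vanishes, the reference prior is $a_D$-parallel. Every index above $-1/2$ occurs, and no other prior does.

The classification concerns fixed smooth priors on smooth connected domains. It does not cover dissimilarities that use a metric on the sample space, such as Wasserstein or kernel distances, nor nonsmooth ones such as the total variation. It also leaves open whether, in the critical case, the exact maximizers of $I_D(\cdot|k)$ over all priors converge to the parallel prior.
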